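# Uniform convergence of partially shape-constrained kernel estimators in function-on-scalar linear regression on arbitrarily fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-constrained kernel-weighted least squares imposes monotonicity, convexity or positivity on regression coefficient functions at the points of a grid. Its known uniform rate, $h^2+\sqrt{\log n/(nh)}$, concerns a given grid, although the grid must be refined to recover a function. Under any combination of partial monotonicity and partial convexity, this rate is shown to hold on quasi-uniform grids of every size, up to the boundary and with correlated covariates. Under monotonicity alone, the error on any grid is at most a constant times the unconstrained error, which gives faster rates for densely observed curves. Neither restriction can be removed. Combining positivity with monotonicity or convexity can cost a power of $n$ on equally spaced grids, and so can imposing convexity on a clustered grid.

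## 1 Introduction

Function-on-scalar regression (FoSR) describes how the effects of scalar covariates on a longitudinal outcome change over time. With covariates $X_i\in\mathbb R^p$, the model is
$$Y_i(t)=X_i^\top\beta(t)+\varepsilon_i(t)\qquad(t\in[0,1]),\tag{1.1}$$
where $E(\varepsilon_i(t)\mid X_i)=0$. The shape of a coefficient is often known on only part of the domain, as when a treatment effect grows during the first weeks of a trial.

Han, Park and Kim [6] proposed shape-constrained kernel-weighted least squares (SCKLS) for such partial constraints. The estimator $\hat\beta$ projects the local linear estimator $\tilde\beta$ onto the constraints over a grid $\mathcal G_M$ of $M+1$ points. For a given $M$ and correct constraints, their Theorem 2.2.2 states that
$$\max_{t\in\mathcal G_M}|\hat\beta(t)-\beta(t)|=O_P(r_n),\qquad r_n=h^2+\sqrt{\frac{\log n}{nh}}.\tag{1.2}$$
The contraction property of projections gives such a bound with a factor $\sqrt{M+1}$. Interpolating between grid points with error $h^2$ requires $M$ of order $1/h$, and that factor is then already a power of $n$.

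Earlier uniform results for growing grids concern a single function. Yagi et al. [15], who introduced SCKLS, proved a mean square rate and uniform consistency without a rate. With one regressor, their consistency up to the boundary assumes $M=o(n^{2/5}/\log n)$. Scalar isotonic projection contracts the maximum norm [13, 16], and uniform Lipschitz bounds are known for scalar constrained splines [8, 12]. These results do not cover (1.1), where the covariance of $X_i$ couples coefficients that have different active constraints. Shape-constrained functional regression has also been developed with Bernstein polynomials [4] and penalized splines [2]. That correct constraints can increase risk is known in finite-dimensional problems [1, 3].

We determine which combinations of the three constraint types preserve (1.2) as the grid is refined.

| Constraint types | Grids | Maximum error |
|---|---|---|
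| Monotonicity and/or convexity | Quasi-uniform, any size | $O_P(r_n)$ (Theorem 2.2.2) |
| Monotonicity | All | At most a constant times that of $\tilde\beta$ (Theorem 2.2.3) |
| Positivity | All | $O_P(r_n)$ (Remark 3) |
| Positivity with either other type | Equally spaced | Can lose a power of $n$ (Theorem 3.1.1) |
| Convexity | Clustered | Can lose a power of $n$ (Theorem 3.2.1) |

Section 2 defines the estimator and states the upper bounds. Section 3 gives the counterexamples, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Methodology

### 2.1 Problem setup

We observe $X_i$ and $Y_{i,\ell}=Y_i(T_{i,\ell})$ for $\ell\le L_i$ and $i\le n$. The times $T_{i,\ell}$ are i.i.d. with density $\pi$. The pairs $(X_i,\varepsilon_i)$ are i.i.d. and independent of the times. The integers $L_i\ge1$ are arbitrary and may depend on $n$; if they are random and independent of everything else, we condition on them. Their harmonic mean is $\bar L$.

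A partial shape constraint consists of a coefficient $\beta_j$, a closed interval $\mathcal I\subset[0,1]$ and a shape. Monotonicity may be in either direction, convexity includes concavity, and intervals may overlap. We write $|\cdot|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one". Constants $C,c>0$ may change from line to line, but never depend on $n$, $M$ or the $L_i$.

### 2.2 Estimation: Kernel-weighted least squares on growing grids

Let $K_h=K(\cdot/h)/h$ and $Z_t(s)=(1,(s-t)/h)^\top$. The local linear estimator $\tilde z(t)\in\mathbb R^{2p}$ minimizes
$$\frac1n\sum_{i=1}^n\frac1{L_i}\sum_{\ell=1}^{L_i}\big[Y_{i,\ell}-\{Z_t(T_{i,\ell})\otimes X_i\}^\top z\big]^2K_h(T_{i,\ell}-t).$$
Let $\hat\Psi(t)$ be the matrix of the quadratic part of this criterion. The target is $z^0(t)=(\beta(t),h\beta'(t))$. We call the two halves of $z=(z^a,z^b)$ its *levels* and *slopes*, so that $\tilde\beta=\tilde z^a$. We assume the following.

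- **(K0)** $\pi\in C^1[0,1]$ and $\min\pi>0$.
- **(K1)** $K$ is a symmetric density that vanishes outside $[-1,1]$ and is Lipschitz on that interval.
- **(K2)** $\Sigma=E(XX^\top)$ is nonsingular, and $E|X|^{2k}+E(|X|\,\|\varepsilon\|_\infty)^k<\infty$ for some $k>2$.
- **(K3)** $h\to0$ and $n^{1-2/k}h/\log n\to\infty$.
- **(K4)** $\beta$ has a Lipschitz derivative.

Unlike [6], we do not restrict $\min L_i$ or $\max L_i$. Put $\tau_n=\sqrt{\log n/(nh)}$ and
$$r_n^*=h^2+\sqrt{\frac{\log n}{n}\Big(1+\frac1{\bar Lh}\Big)}+\frac{n^{1/k}\log n}{nh},$$
so that $r_n^*\le Cr_n$ by (K3). Define
$$\Psi(t)=\pi(t)\,\Omega(t)\otimes\Sigma,\qquad \Omega(t)=\int_0^1Z_t(s)Z_t(s)^\top K_h(s-t)\,ds.$$
For $h\le1/2$, the eigenvalues of $\Psi(t)$ lie in $[c,C]$ and $\|\Psi(t)-\Psi(t')\|\le C|t-t'|/h$. On $[h,1-h]$ we have $\Psi(t)=\pi(t)\Gamma$, where $\Gamma=\mathrm{diag}(\Sigma,\mu_2\Sigma)$ and $\mu_2=\int v^2K(v)\,dv$.

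**Proposition 2.2.1.** *Under (K0)–(K4), w.h.p.,*
$$\sup_{t\in[0,1]}\|\hat\Psi(t)-\Psi(t)\|\le C(h+\tau_n),\qquad\sup_{t\in[0,1]}|\tilde z(t)-z^0(t)|\le Cr_n^*.$$

This is a version of known bounds for unconstrained smoothers [9, 17], included for completeness.

Let $\mathcal G_M=\{0=t_0<\dots<t_M=1\}$. The SCKLS estimator $\hat z$ minimizes
$$\sum_{m=0}^M\{z_m-\tilde z(t_m)\}^\top\hat\Psi(t_m)\{z_m-\tilde z(t_m)\}\tag{2.1}$$
over $z_m=(a_m,b_m)$ subject to the constraints below, and $\hat\beta(t_m)=\hat z_m^a$. Write
$$d_m=\frac{h(a_m-a_{m-1})}{t_m-t_{m-1}}.$$

*Partial monotonicity.* For $\beta_j$ increasing on $\mathcal I$, require $d_{j,m}\ge0$ whenever $t_{m-1},t_m\in\mathcal I$.

*Partial convexity.* For $\beta_j$ convex on $\mathcal I$, require, for the same $m$,
$$b_{j,m-1}\le d_{j,m}\le b_{j,m}.\tag{2.2}$$

*Partial positivity.* Require $a_{j,m}\ge0$ whenever $t_m\in\mathcal I$.

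The inequalities are reversed for decreasing and concave shapes. Call the grid *$\gamma$-regular* if $1/(\gamma M)\le t_m-t_{m-1}\le\gamma/M$ for all $m$.

**Theorem 2.2.2.** *Assume (K0)–(K4) and $nh^2\ge\log n$, and fix $\gamma,Q\ge1$. There is a constant $C$ such that, for every sequence of nonrandom $\gamma$-regular grids of arbitrary sizes $M=M_n$, w.h.p.,*
$$\max_{t\in\mathcal G_M}|\hat\beta(t)-\beta(t)|\le C\Big(h^2+\sqrt{\frac{\log n}{nh}}\Big).$$
*The bound holds simultaneously for all families of at most $Q$ partial monotonicity and convexity constraints that $\beta$ satisfies.*

*Remark 1.* Let $k>5/2$, $h\asymp(\log n/n)^{1/5}$ and $M\ge1/h$. Linear interpolation adds an error $O(M^{-2})$, so the interpolated estimator has uniform error $O_P\{(\log n/n)^{2/5}\}$ on $[0,1]$. This is the optimal uniform rate for a twice differentiable regression function [11].

*Remark 2.* The inequalities (2.2) are those of [15]. Only the left one is displayed in [6], and by itself it does not force the levels to be convex. Theorem 2.2.2 and its proof also cover that one-sided version, provided its intervals do not overlap a monotonicity interval of the same coefficient.

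**Theorem 2.2.3.** *Assume (K0)–(K4). There is a constant $C_0$, depending only on $p$ and the condition number of $\Sigma$, such that the following holds w.h.p. For all grids, all families of partial monotonicity constraints, and all $f:\mathcal G_M\to\mathbb R^p$ satisfying those constraints,*
$$\max_{\mathcal G_M}|\hat\beta-f|\le C_0\max_{\mathcal G_M}|\tilde\beta-f|.$$
*In particular, $\max_{\mathcal G_M}|\hat\beta-\beta|\le Cr_n^*+(C_0+1)\inf_f\max_{\mathcal G_M}|f-\beta|$.*

*Remark 3.* Here the grid and the constraints may depend on the data, and the constraints may be wrong. If they are correct, $k>4$, $\bar L\ge n^{1/4}$ and $h=n^{-1/4}$, the rate is $\sqrt{\log n/n}$, which no bandwidth achieves in (1.2). The rate $r_n^*$ also holds on all grids under correct positivity constraints alone, because (2.1) then separates over $m$.

## 3 Counterexamples

In this section $L_i=1$, the times are uniform, $h=n^{-1/5}$, and $K$ is any kernel satisfying (K1). The error $\varepsilon_i(t)$ is a standard normal variable, constant in $t$ and independent of the bounded covariate $X_i$. Thus $r_n\asymp n^{-2/5}\sqrt{\log n}$.

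### 3.1 Example 1: Positivity combined with another shape

**Theorem 3.1.1.** *Let $p=3$. There are a nonsingular $\Sigma$, a fixed nonnegative $\beta_3\in C^2[0,1]$ and $\kappa>0$ with the following property. Let $\beta=(0,0,\beta_3)^\top$. On $[0,1]$, impose positivity on the third coefficient, and constrain the first two to be both decreasing or both convex. On equally spaced grids with $M\ge n^{1/5}$, w.h.p.,*
$$\max_{\mathcal G_M}|\hat\beta-\beta|\ge n^{-2/5+\kappa}.$$

All these constraints are correct. Hence (1.2), in its full generality, is not uniform in $M$.

### 3.2 Example 2: Convexity on a clustered grid

**Theorem 3.2.1.** *Let $p=1$, $X_i=1$ and $\beta=0$, and impose convexity on $[0,1]$. There are nonrandom grids for which $P(\max_{\mathcal G_M}|\hat\beta|\ge cn^{-1/5})\ge1/2$ for all large $n$.*

## 4 Discussion

Under monotonicity and convexity, a regular grid can be refined without limit at no cost in rate. For the other cases there is an elementary safeguard. Compute by linear programming the entrywise maximum distance $\Delta$ from $\tilde z$ to the feasible set, and add to (2.1) the constraint that every entry of $z-\tilde z$ lie in $[-2\Delta,2\Delta]$. If $z^0$ is feasible, then $\Delta\le Cr_n^*$ w.h.p., so this modified estimator has rate $r_n^*$.

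The condition $nh^2\ge\log n$ in Theorem 2.2.2 excludes some very small bandwidths allowed in [6], though not the rate-optimal ones. We have not optimized $\kappa$ or the dependence of the constants on $p$. The spline estimator and the bootstrap test of [6] are not studied here.

# Supplementary Material

## A Proof of Proposition 2.2.1

Let $U_i$ be an entry of $X_i\varepsilon_i$ or $X_iX_i^\top$, or its absolute value. Write $\mathbb P_n(fU)=n^{-1}\sum_iL_i^{-1}\sum_\ell f(T_{i,\ell})U_i(T_{i,\ell})$.

**Lemma A.1.** *For any nonrandom family of at most $n^4$ functions $f$ bounded by $C/h$, w.h.p. every member satisfies*
$$|\mathbb P_n(fU)-E\mathbb P_n(fU)|\le C\sqrt{\frac{\log n}n}\big(\|f\|_1+\bar L^{-1/2}\|f\|_2\big)+C\frac{n^{1/k}\log n}{nh}.$$

*Proof.* Replace $U_i$ by $U_i1\{\|U_i\|_\infty\le n^{1/k}\}$. By (K2), w.h.p. no $U_i$ changes, and the expectation changes by at most $C\|f\|_1n^{1/k-1}$. The average for subject $i$ is now bounded by $Cn^{1/k}/h$. Conditioning on $U_i$ bounds its second moment by $C(\|f\|_1^2+\|f\|_2^2/L_i)$. Apply Bernstein's inequality and a union bound. ∎

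Put $\rho_t(s)=\beta(s)-\beta(t)-\beta'(t)(s-t)$. The normal equations give $\hat\Psi(\tilde z-z^0)=\zeta+\eta$, where
$$\zeta(t)=\mathbb P_n\{K_h(\cdot-t)Z_t\otimes X\varepsilon\},\qquad\eta(t)=\mathbb P_n\{K_h(\cdot-t)Z_t\otimes XX^\top\rho_t\}.$$
Each entry of $\hat\Psi$, $\zeta$ and $h^{-2}\eta$ is a finite sum of terms $\mathbb P_n(f_tU)$ with $|f_t|\le Ch^{-1}1_{[t-h,t+h]}$. For $|t-t'|\le n^{-3}$,
$$|f_t(s)-f_{t'}(s)|\le Cn^{-3}h^{-2}+Ch^{-1}1\{||s-t'|-h|\le n^{-3}\},$$
and this envelope has integral $O(1/n)$. Apply Lemma A.1 to the functions and envelopes at an $n^{-3}$-net. Uniformly in $t$, each entry is within $C(r_n^*-h^2)\le C\tau_n$ of its mean. Since $E\hat\Psi=\Psi+O(h)$, $E\zeta=0$ and $E\eta=O(h^2)$, the proposition follows. ∎

The same argument gives, w.h.p., $\sup|\zeta|\le C\tau_n$, $\sup|\eta|\le Ch^2$ and
$$\eta^a(t)=\pi(t)\Sigma(K_h*\beta-\beta)(t)+O\{h^2(h+\tau_n)\}\quad\text{uniformly on }[h,1-h].\tag{A.1}$$

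## B Coupled step functions and proof of Theorem 2.2.3

We start with a standard reduction, also used in [8, 12].

**Lemma B.1.** *Let $\Pi$ be the projection onto a cone defined by finitely many linear inequalities, in any inner product. Then $\Pi y-\Pi y'$ is a convex combination of vectors $\Pi_V(y-y')$. Each $V$ is a subspace obtained by turning some inequalities into equations and dropping the rest, and $\Pi_V$ is the projection onto it.*

*Proof.* By the Karush–Kuhn–Tucker conditions, the points whose projection has a given active set form a convex set, on which $\Pi=\Pi_V$. These sets cut the segment $[y',y]$ into finitely many intervals, and $\Pi$ is continuous. ∎

The next lemma is an analogue for curves of displacement bounds for products of projections. The induction over subspaces is borrowed from that setting [5, 7, 10].

Let $G$ be a symmetric $q\times q$ matrix with eigenvalues in $[1/\Lambda,\Lambda]$, and let $n_1,\dots,n_q$ be the columns of $G^{1/2}$. For $S\subset\{1,\dots,q\}$, call a continuous piecewise affine map $F$ from a compact interval to $\mathbb R^q$ an *$S$-curve* if, at each interior $t$, the jump of $F'$ lies in
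$$\mathrm{span}\{n_j:j\in S,\ n_j^\top F(t)=0\}.$$
Then $F^\top F'$ is continuous with derivative $|F'|^2$, so $|F|^2$ is convex. Let $D(F)$ be the largest vertical distance between $|F|^2$ and its chord. This quantity does not increase under restriction to a subinterval, and $D(F)\le\max|F|^2-\min|F|^2$.

**Lemma B.2.** *Every $S$-curve has length at most $C(q,\Lambda)\sqrt{D(F)}$.*

*Proof.* We use induction on $|S|$. If $S$ is empty, $F$ is affine and its length is $2\sqrt{D(F)}$.

Otherwise let $E=\mathrm{span}\{n_j:j\in S\}$. The component of $F$ orthogonal to $E$ is affine, and its component in $E$ is an $S$-curve. Their squared norms are convex and sum to $|F|^2$, so neither has a larger $D$. We may therefore assume that $F$ takes values in $E$ and is not identically zero.

There is $\theta=\theta(q,\Lambda)\in(0,1)$ such that $\max_{j\in S}|n_j^\top z|/|n_j|\ge2\theta|z|$ on $E$. While $F$ stays within $\theta|z|$ of a point $z\in E\setminus\{0\}$, some $n_j^\top F$ with $j\in S$ has no zero. The induction hypothesis applies to such a piece.

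By convexity, $|F|$ is largest at an endpoint; let $z$ be the value of $F$ there. If $F$ stays within $\theta|z|$ of $z$, we are done. Otherwise the piece up to the first exit gives $\theta|z|\le C\sqrt{D(F)}$. It thus suffices to bound the length by $C\max|F|$.

Splitting at a minimum and reversing time, assume that $|F|$ is nonincreasing. Let $\sigma_0$ be the left endpoint. Let $\sigma_{i+1}$ be the first later time at which $|F-F(\sigma_i)|=\theta|F(\sigma_i)|$, or the right endpoint if there is none. The $i$th piece has length at most
$$C\{|F(\sigma_i)|^2-|F(\sigma_{i+1})|^2\}^{1/2}.$$
Unless it is the last piece, its length is also at least $\theta|F(\sigma_i)|$. Hence $|F(\sigma_i)|$ decays geometrically, and the lengths sum to at most $C|F(\sigma_0)|$. If there are infinitely many pieces, $F$ vanishes after $\lim\sigma_i$. ∎

For each $j\le q$, partition $[0,\omega]$ into finitely many intervals, the *blocks of $j$*. Mark at most $P$ blocks in total as *pinned*. Let $\mathcal V$ be the space of $u:[0,\omega]\to\mathbb R^q$ such that $u_j$ is constant on each block of $j$ and zero on the pinned ones. Given a matrix function $W$, call a block $B$ of $j$ *$\delta$-balanced* if $|\int_B(Wu)_j|\le\delta|B|$.

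**Lemma B.3.** *There are $C,\epsilon_0>0$, depending only on $q,\Lambda,P$, such that the following hold for $u\in\mathcal V$.*

*(a) If $\|W-G\|\le\epsilon_0$ everywhere and all unpinned blocks are $\delta$-balanced, then $\|u\|_\infty\le C\delta$.*

*(b) Let $J=[x-\varrho,x+\varrho]\cap[0,\omega]$. If $\|W-G\|\le\epsilon_0$ on $J$ and all unpinned blocks contained in $J$ are $\delta$-balanced, then $|u(x)|\le C(\delta+\bar u)$, where $\bar u=\varrho^{-1}\int_J|u|$.*

*Proof. Step 1: (a) implies (b).* Set $W=G$ outside $J$, and let $\chi(t)=(1-|t-x|/\varrho)_+$. Define $v\in\mathcal V$ by $v_j=(\inf_B\chi)u_j$ on each block $B$ of $j$. The oscillation of $\chi$ on $B$ is at most $|B\cap J|/\varrho$, so $|v_j-\chi u_j|\le\bar u$. Moreover,
$$\int_B(Wv)_j=\int_B\{W(v-\chi u)\}_j+\int_B(\chi-\inf_B\chi)(Wu)_j+\inf_B\chi\int_B(Wu)_j.$$
The first two terms are $O(|B|\bar u)$, and the last vanishes unless $B\subset J$. Apply (a) to $v$. This implication also holds within the special case $W=G$.

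*Step 2: (a) for $W=G$ and $P=0$.* We use induction on $q$; the case $q=1$ is immediate. Fix $x$ that is not a block endpoint. Let $\varrho$ be the maximum over $j$ of the distance from $x$ to the block endpoints of $j$. Then $J$ contains a block endpoint of every $j$, while some coordinate of $u$ is constant inside $J$ and so is bounded there by $\bar u$. Part (b) for the other $q-1$ coordinates gives $|u(x)|\le C(\delta+\bar u)$.

To bound $\bar u$, put $\varphi=\varrho^{-1}1_Ju/|u|$, with $0/0=0$. Let $w\in\mathcal V$ satisfy $\int(Gw-\varphi)^\top v=0$ for all $v\in\mathcal V$. Summing over blocks gives
$$\bar u=\int w^\top Gu\le C\delta\int|w|.$$
Since $\|w\|_2\le C\|\varphi\|_2\le C\varrho^{-1/2}$, we have $\int_J|w|\le C$.

Now put $F(t)=G^{-1/2}\int_0^t(Gw-\varphi)$. Then $n_j^\top F=0$ at every block endpoint of $j$. Hence $F(0)=F(\omega)=0$ and $|F|\le C$ on $J$. On either side of $J$ we have $F'=\sum_jw_jn_j$, so $F$ is a $\{1,\dots,q\}$-curve there, with bounded endpoint values. Lemma B.2 gives $\int_{J^c}|w|\le C$. Thus $\bar u\le C\delta$.

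*Step 3: (a) for $W=G$ and any $P$.* We use induction on $P$. Release a pinned block $B_0$ of $j$. On the enlarged space, the map from $v$ to the averages of $(Gv)_i$ over the unpinned blocks of $i$, $i\le q$, is bijective, because vanishing averages imply $\int v^\top Gv=0$.

Let $u'$ have the same averages as $u$, except for $0$ on $B_0$. Let $w$ have average $1$ on $B_0$ and $0$ elsewhere. By induction, $\|u'\|_\infty\le C\delta$ and $\|w\|_\infty\le C$. Since $u_j=0$ on $B_0$,
$$u=u'-\frac{u'_j(B_0)}{w_j(B_0)}\,w.$$
Finally, $|B_0|w_j(B_0)=\int w^\top Gw\ge\Lambda^{-1}\int_{B_0}|Gw|^2\ge|B_0|/\Lambda$, so $\|u\|_\infty\le C\delta$.

*Step 4: general $W$.* Step 3 gives $\|u\|_\infty\le C(\delta+\epsilon_0\|u\|_\infty)$. Take $\epsilon_0\le1/(2C)$. ∎

**Proof of Theorem 2.2.3.** The slopes are unconstrained. Minimizing (2.1) over them leaves a projection of $\tilde\beta$ whose weights are the Schur complements in $\hat\Psi(t_m)$. By Proposition 2.2.1, these equal $\omega_mW_m$, where
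$$\omega_m=\pi(t_m)\det\Omega(t_m)/\Omega_{22}(t_m)\in[c,C]$$
and $W_m=\Sigma+o(1)$ uniformly over all grids. Represent index $m$ by an interval of length $\omega_m$. Each subspace $V$ of Lemma B.1 is then a space $\mathcal V$ with $P=0$. For $u=\Pi_Ve$, every block is $(2\|\Sigma\|\max|e|)$-balanced. Apply Lemma B.3(a), after rescaling $\Sigma$, and then Lemma B.1 with $y=\tilde\beta$ and $y'=f$. ∎

## C A multiscale inequality

In Sections C and D the grid is $\gamma$-regular and $H=\lceil hM\rceil$. Intervals are sets of consecutive indices, and $|I|$ is their cardinality. We write $\langle u,v\rangle_I=\sum_{m\in I}u_m^\top v_m$, with norm $\|\cdot\|_I$, and omit $I$ for the whole grid. Define
$$\|\xi\|_*=\max_m|\xi_m|\ \vee\ \max_I\frac{|\sum_{m\in I}\xi^a_m|}{\sqrt{H|I|}}.$$

*Edge $m$* joins $m-1$ and $m$. It lies in $I$ if both of its ends do. A subspace $V$ from Lemma B.1 is described by letting each edge carry, for each $j$, some of the equations
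$$\text{(M) } d_{j,m}=0,\qquad\text{(L) } d_{j,m}=b_{j,m-1},\qquad\text{(R) } d_{j,m}=b_{j,m}.$$
Constant levels with zero slopes satisfy all of them. If $H\ge2$, then $(t_m-t_{m-1})/h\le2\gamma/H$. On an edge carrying any equation for $j$, we then have
$$|a_{j,m}-a_{j,m-1}|\le\frac{2\gamma}H\big(|b_{j,m-1}|+|b_{j,m}|\big).\tag{C.1}$$

Call an interval *pure* if each $j$ has either only (M) equations or only (L) and (R) equations on it. On a pure interval and its subintervals, we group the coordinates into *components* and define their *knots* as follows.

- In the first case, $a_j$ and $b_j$ are separate components. The knots of $a_j$ are the edges without (M), and every edge is a knot of $b_j$.
- In the second case, $(a_j,b_j)$ is one component. Its knots are the edges lacking (L) or (R).

For a set $S$ of components, let $V_S(J)$ consist of the sequences on $J$, with coordinates in $S$, that satisfy the equations on edges in $J$. A sequence $g$ is *$\sigma$-smooth* if $|g^a_m-g^a_{m-1}|\le\sigma$ and $|g_m^b|\le\sigma H$ throughout. The *jet* of a line $\alpha+\lambda t$ is the sequence $(\alpha+\lambda t_m,h\lambda)$.

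**Lemma C.1.** *Let $J$ be pure and $\|\xi\|_*\le1$. Let $y=u-g$, where $u\in V_S(J)$ and $g$ is $\sigma$-smooth. Suppose that*
$$\sum_{m\in J}\pi(t_m)\,y_m^\top\Gamma_{SS}v_m=0\tag{C.2}$$
*for all $v\in V_S(J)$ vanishing at both ends of $J$. Then*
$$|\langle\xi_S,y\rangle_J|\le C\sqrt H\big(\|y\|_J+\sigma|J|^{3/2}\big).\tag{C.3}$$

*Proof.* We use induction on $|S|$; the empty case is trivial. Extension by zero shows that (C.2) passes to subintervals. By Cauchy–Schwarz, (C.3) holds on intervals of size at most $2H$.

*Step 1: intervals on which some component has no knot.* Let $I$ be such an interval, with $|I|>2H$, and let $\nu$ be the component. Then $u_\nu$ is a constant level or the jet of a line $\alpha+\lambda t$. In the latter case it is $(\gamma|\lambda|/M)$-smooth, and regularity of the grid gives
$$c|\lambda|M^{-1}|I|^{3/2}\le\min_{\alpha'}\|u^a_\nu-\alpha'\|_I\le\|y\|_I+\sigma|I|^{3/2}.$$
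In either case $y_\nu$ is $\sigma'$-smooth, with $\sigma'|I|^{3/2}\le C(\|y\|_I+\sigma|I|^{3/2})$.

Put $S'=S\setminus\{\nu\}$ and $y'=y_{S'}+\Gamma_{S'S'}^{-1}\Gamma_{S'\nu}y_\nu$. Since $\Gamma$ does not mix levels and slopes, $y'$ satisfies the hypotheses for $S'$ on $I$, with smoothness $C(\sigma+\sigma')$. The remainder $f=y-(y',0)$ is $C\sigma'$-smooth, and $\|f\|_I+\|y'\|_I\le C\|y\|_I$. Summation by parts gives
$$|\langle\xi_S,f\rangle_I|\le\sqrt{H|I|}\big(\max_I|f^a|+C\sigma'|I|\big)+C\sigma'H|I|\le C\sqrt H\big(\|f\|_I+\sigma'|I|^{3/2}\big).$$
Together with the induction hypothesis for $y'$, this proves (C.3) on $I$.

*Step 2: cutting off.* Call $I$ *flexible* if every component in $S$ has two knots in $I$ at least $2H$ apart. We claim that there is then $v\in V_S(I)$ that equals $u$ at the first index, vanishes at the last, and has $\|v\|_I\le C\|u\|_I$.

Treat each component separately. If some edge carries no equation for it, keep $u$ to the left of that edge and put zero to the right. Otherwise the component is a pair $(a,b)$, and each knot carries exactly one equation. Choose knots $m<m'$ with $m'-m\ge2H$ that are either consecutive or less than $4H$ apart.

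Let $i=m$ if edge $m$ carries (L), and $i=m-1$ otherwise. Let $i'=m'$ if edge $m'$ carries (L), and $i'=m'-1$ otherwise. Set $v=u$ before $m$ and $v=0$ from $m'$ on. In between, use the jet of the line through $(t_i,a_i)$ and $(t_{i'},0)$. The choices of $i$ and $i'$ ensure the equations at the two knots. Since $i'-i\ge H$, this jet is bounded by $C|a_i|$.

It remains to check that $(m'-m)a_i^2\le C\|u\|_I^2$. For consecutive knots, this holds because $a$ is affine on $\{i,\dots,m'-1\}$ and the grid is regular. For $m'-m<4H$ it is trivial if $H=1$. If $H\ge2$, it follows from (C.1), which bounds the oscillation of $a$ there by $CH^{-1/2}\|u\|_I$.

*Step 3: summation.* From left to right, cut $J$ into shortest flexible intervals $I_1,\dots,I_N$ and a possibly empty nonflexible remainder. In a nonflexible interval, the knots of some component span less than $2H$. Each of our intervals, being nonflexible once its last index is removed, therefore splits into at most four intervals that have size at most $2H$ or are covered by Step 1. Thus (C.3) holds on each of them, and it suffices to prove
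$$\sum_{i=1}^N\|y\|_{I_i}\le C\big(\|y\|_J+\sigma|J|^{3/2}\big).\tag{C.4}$$

We use the hole-filling argument of [14]. Fix $i$, put $l_i=\min(i-1,N-i)$, and let $J_{i,l}=I_{i-l}\cup\dots\cup I_{i+l}$ for $0\le l\le l_i$. Subtract from both $u$ and $g$ the constant level that $g$ takes at the first index of $I_i$. This leaves $y$ unchanged and gives $\|g\|_{J_{i,l}}\le C\sigma|J_{i,l}|^{3/2}$.

For $l\ge1$, use the following test sequence in (C.2). It equals $u$ on $J_{i,l-1}$, the cutoff of Step 2 on $I_{i+l}$, and $u$ minus the cutoff on $I_{i-l}$; it is zero elsewhere. We obtain
$$\|y\|^2_{J_{i,l-1}}\le C\big(\|y\|^2_{J_{i,l}}-\|y\|^2_{J_{i,l-1}}\big)+C\|g\|^2_{J_{i,l}}.$$
Hence $\|y\|_{J_{i,l-1}}\le\theta\|y\|_{J_{i,l}}+\|g\|_{J_{i,l}}$ for a constant $\theta<1$. Iterating,
$$\|y\|_{I_i}\le\theta^{l_i}\|y\|_J+C\sigma\sum_{l=1}^{l_i}\theta^{l-1}|J_{i,l}|^{3/2}.$$
Since $\sum_{i:\,l_i\ge l}|J_{i,l}|^{3/2}\le(2l+1)|J|^{3/2}$, summing over $i$ proves (C.4). ∎

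## D Proof of Theorem 2.2.2

We first remove redundant inequalities. Where a monotonicity interval meets a convexity interval of the same coefficient, (2.2) makes $d_{j,m}$ monotone. The monotonicity inequalities on this intersection then follow from the first and the last of them. Keep these two for each intersection and delete the others. The cone is unchanged, and every subspace $V$ of Lemma B.1 now has two properties:

- At most $2Q^2$ pairs $(j,m)$ carry (M) together with (L) or (R).
- The grid splits into at most $C(Q)$ pure intervals.

We work on the event of Section A, with $n$ large. Since $nh^2\ge\log n$, we have $\|\hat\Psi-\Psi\|\le C\sqrt h$ there. Lemma D.1 gives stability with respect to $\|\cdot\|_*$, and Lemma D.2 finds a feasible point close to $\tilde z$ in that norm.

**Lemma D.1.** *Let $u\in V$, and suppose that $R=\hat\Psi u-\xi$ satisfies $\langle R,v\rangle=0$ for all $v\in V$. Then $\max_m|u^a_m|\le C\|\xi\|_*$.*

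*Proof.* Assume $\|\xi\|_*\le1$, and write $u=(a,b)$. Taking $v=u$ gives $\|u\|\le C\sqrt M$. Thus $e=(\Psi-\hat\Psi)u$ has $\|e\|\le C\sqrt H$.

*Step 1: local averages.* Let $g$ either be supported on an interval $I$ with $|I|\le H$, or have the form $(\alpha,0)1_I$ for an arbitrary interval $I$ and $\alpha\in\mathbb R^p$. In both cases $|\langle\xi,g\rangle|\le\sqrt H\|g\|$. Let $w$ be the $\Psi$-orthogonal projection of $g$ onto $V$, and put $y=w-g$. Then $\|y\|\le C\|g\|$.

Split the grid into a bounded number of intervals of two kinds. Those of the first kind have size at most $CH$. Those of the second kind are pure, have all $t_m\in[h,1-h]$, and $g$ is a constant level on them. Use Cauchy–Schwarz on the first kind and Lemma C.1 with $\sigma=0$ on the second. This gives $|\langle\xi,y\rangle|\le C\sqrt H\|g\|$, and so
$$|\langle\Psi u,g\rangle|=|\langle\Psi u,w\rangle|=|\langle\xi+e,w\rangle|\le C\sqrt H\|g\|.$$
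The choice $g=u1_I$ yields
$$\|u\|_I\le C\sqrt H\qquad(|I|\le H).\tag{D.1}$$
This finishes the proof if $H=1$, so assume $H\ge2$.

Since $R=\Psi u-e-\xi$, the second form of $g$ yields $|\sum_IR^a|\le C\sqrt{H|I|}$. The sum of $R^a$ over the whole grid is zero, because constant levels lie in $V$. Therefore $F_m=\sum_{l\ge m}R^a_l$ satisfies
$$|F_m|\le C\sqrt{H\min(m,M+1-m)}.\tag{D.2}$$

*Step 2: block equations.* The *level blocks* of $j$ are the maximal intervals all of whose edges carry some equation for $j$. The indicator of such a block $B$, placed in coordinate $a_j$, lies in $V$. Hence $\sum_BR^a_j=0$.

The *slope blocks* of $j$ are the maximal intervals all of whose edges carry both (L) and (R); $b_j$ is constant on them. An edge $m$ is *attached* to a slope block $B$ if it carries (L) with $m-1\in B$, or (R) with $m\in B$. Each edge is attached to at most one slope block of $j$. Call $B$ pinned if an attached edge carries (M). There are at most $2Q^2$ pinned blocks, and the slope vanishes on them.

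For an unpinned $B$, define $v$ by
$$v^b_j=1_B,\qquad v^a_{j,l}=\sum_{m\le l,\ m\text{ attached to }B}\frac{t_m-t_{m-1}}h,$$
with all other coordinates zero. Its $d_{j,m}$ equals $1$ on attached edges and $0$ elsewhere, so $v\in V$. At most $|B|+1$ edges are attached, and $\langle R,v\rangle=0$ gives
$$\Big|\sum_BR^b_j\Big|\le\frac{C|B|}H\max_{m\text{ attached to }B}|F_m|.\tag{D.3}$$

*Step 3: pointwise bounds.* Fix an index $x$, and let $J$ consist of the indices within $\epsilon H$ of it. Choose the constant $\epsilon\le1/(2\gamma)$ so small that $\|\hat\Psi(t_m)-\Psi(t_x)\|\le\epsilon_0$ on $J$, with $\epsilon_0$ from Lemma B.3 for both $q=p$ and $q=2p$.

On each level block $B$ of $j$ that meets $J$, let $\bar a_j$ be the value of $a_j$ at the first index of $B\cap J$. Put $\bar a_j=0$ on the other blocks. By (C.1) and (D.1), $|a-\bar a|\le C$ on $J$.

Represent indices by unit intervals and apply Lemma B.3(b) to $(\bar a,b)$, with $G=\Psi(t_x)$, $W=\hat\Psi$ and $\varrho=\lfloor\epsilon H\rfloor+1/2$. By (D.1), the local average in that lemma is at most $C$. Since $\hat\Psi u=R+\xi$, Step 2 and (D.2) bound the imbalance of each unpinned block in $J$. We obtain
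$$|u_x|\le C\Big(1+\sqrt{\min(x,M-x)/H}\Big).$$
This proves the lemma when $t_x$ is within $2h$ of $0$ or $1$. It also shows that $|b_m|\le Ch^{-1/2}$ for every $m$.

For any other $x$, the matrix $\Psi$ is block diagonal on $J$. The level–slope block of $\hat\Psi$ is therefore $O(\sqrt h)$ there, and its product with $b$ is bounded. Thus the level blocks in $J$ are $C$-balanced for $\bar a$ alone, with the level–level block of $\hat\Psi$ as weight. A second application of Lemma B.3(b) gives $|a_x|\le C$. ∎

The smoothing bias does not average out over long intervals, so we compare $\tilde z$ with a smoothed version of $z^0$.

**Lemma D.2.** *W.h.p., for every family of constraints in Theorem 2.2.2, there is a feasible $z^*$ such that $\max_m|z^*_m-z^0(t_m)|\le Ch^2$ and $\|\hat\Psi(\tilde z-z^*)\|_*\le Cr_n$.*

*Proof. Construction.* Call $0$, $1$ and the endpoints of the constraint intervals *break points*. Let $x<x'$ be consecutive break points. If $x'-x\le4h$, let $\beta^*$ be the chord of $\beta$ on $[x,x']$. Otherwise replace $\beta$ by its chords on $[x,x+2h]$ and $[x'-2h,x']$, and continue these chords beyond $[x,x']$. On $[x,x']$, let $\beta^*$ be the convolution of the resulting function with $K_h$.

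By symmetry of $K$, $\beta^*$ agrees with the chords within $h$ of $x$ and $x'$. Hence it equals $\beta$ at the break points and is continuous. It equals $K_h*\beta$ at distance at least $3h$ from all break points. Put $z^*=(\beta^*,h\beta^{*\prime})$ between break points and $z^*=z^0$ at them. By (K4), $|z^*-z^0|\le Ch^2$.

These operations preserve monotonicity and convexity on $[x,x']$. If $\beta_j$ is convex there, then also
$$\beta_j'(x)\le\beta_j^{*\prime}(x+)\le\beta_j^{*\prime}(x'-)\le\beta_j'(x').$$
So the slope of $z^*$ is nondecreasing throughout each interval on which $\beta_j$ is constrained to be convex, including its break points. Integrating gives (2.2). Concavity is symmetric, so $z^*$ is feasible.

*Norm bound.* We have
$$\xi:=\hat\Psi(\tilde z-z^*)=\zeta+\eta-\hat\Psi(z^*-z^0).$$
Thus $|\xi-\zeta|\le Ch^2$ and $|\xi|\le Cr_n$ everywhere. By (A.1), $|\xi^a-\zeta^a|\le Ch^{5/2}$ except at the $O(H)$ indices within $3h$ of a break point. Since $h|I|\le2H$,
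$$\sum_I|\xi^a-\zeta^a|\le Ch^2\big\{\sqrt h\,|I|+\min(|I|,H)\big\}\le Ch^2\sqrt{H|I|}.$$

For the noise, divide the indices into consecutive groups of size $H$. There are $O(h^{-2})$ intervals $I$ that are unions of complete groups. For each of them, put
$$f_I=(H|I|)^{-1/2}\sum_{m\in I}K_h(\cdot-t_m).$$
At most $CH$ terms are nonzero at any point. Hence $\|f_I\|_\infty\le C/h$ and $\|f_I\|_1^2\le\|f_I\|_2^2\le C/h$. Lemma A.1 and (K3) give $|\sum_I\zeta^a|\le C\tau_n\sqrt{H|I|}$ w.h.p., on an event that does not depend on the constraints.

Any other interval $I$ consists of such an interval, possibly empty, and at most $\min(|I|,2H)$ further indices. Each of these contributes at most $C\tau_n$. ∎

Since $z^*$ is feasible, Lemma B.1 expresses $\hat z-z^*$ as a convex combination of $\hat\Psi$-projections $u=\Pi_V(\tilde z-z^*)$. Each satisfies the hypothesis of Lemma D.1 with $\xi=\hat\Psi(\tilde z-z^*)$. Lemma D.2 now gives $\max_{\mathcal G_M}|\hat\beta-\beta|\le Cr_n+Ch^2$, which proves Theorem 2.2.2. ∎

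## E Proofs for Section 3

Put $\tau=n^{-2/5}=h^2=(nh)^{-1/2}$. Given the covariates and times, $\tilde z(t)$ is Gaussian with covariance $\tau^2\hat\Psi^{-1}\hat\Psi_2\hat\Psi^{-1}$, where $\hat\Psi_2$ is $\hat\Psi$ with $K^2$ in place of $K$. By Proposition 2.2.1, w.h.p. the eigenvalues of this covariance lie in $[c\tau^2,C\tau^2]$ for all $t$. Values at points more than $2h$ apart are conditionally independent.

**Proof of Theorem 3.1.1.** The idea is to make the positivity constraint bind at alternate scales near $0$, so that no constant fit of the first two coefficients is optimal at two successive scales.

Let $\lambda=(-1,2,1)^\top$, and define $\Sigma$ by $a^\top\Sigma a=a_1^2+(a_2-2a_1)^2+(\lambda^\top a)^2$. Then
$$\Sigma a=(5a_1-2a_2,\ a_2-2a_1,\ 0)^\top+(\lambda^\top a)\lambda.$$
Let $\psi$ be smooth and 2-periodic, zero on $[0,1]$ and positive on $(1,2)$. For a small $\epsilon>0$, put
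$$\beta_3(t)=c_\epsilon t^3\psi(\log t/\log\epsilon),\qquad\beta_3(0)=0,$$
with $c_\epsilon>0$ chosen so that $\|\beta_3''\|_\infty\le\epsilon$. The constants $C,c$ below do not depend on $\epsilon$. We fix $\epsilon$ first, then $\kappa$, and then let $n\to\infty$.

*Step 1: averages of the noise.* Let $\phi_s(t)=(1-t/s)_+$, and let $\mathsf A_s$ denote the average over the grid with weights proportional to $\phi_s(t_m)$. Let $\mathcal S=\{\epsilon^i:i\ge0\}\cap[n^{-1/20},1]$. Since $|\rho_t|\le\epsilon h^2$ within $h$ of $t$, we have $\tilde\beta=\beta+\nu+O(\epsilon\tau)$, where $\nu=(\hat\Psi^{-1}\zeta)^a$ is conditionally centered.

W.h.p., $\max|\nu|\le C\tau\sqrt{\log n}$ and, for all $s\in\mathcal S$,
$$|\mathsf A_s\nu|\le\epsilon\tau,\qquad\mathsf A_s|\nu|^2\le C\tau^2,\qquad\mathsf A_s(-\lambda^\top\nu)_+\ge c\tau.\tag{E.1}$$
Indeed, with $\nu/\tau$ in place of $\nu$, the conditional means are zero, bounded above and bounded below, respectively. The conditional variances are $O(h/s)$. Apply Chebyshev's inequality at the $O(\log n)$ values of $s$.

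*Step 2: optimality conditions.* Put $u=\hat z-\tilde z$, $R=\hat\Psi u$ and $e=R^a-\Sigma u^a$. Feasibility of $z^0$ gives $\|u\|\le C\tau\sqrt{M\log n}$. Also $|e_m|\le C(h+1\{t_m\notin[h,1-h]\})|u_m|$. By Cauchy–Schwarz,
$$\mathsf A_s|e|\le C\tau\sqrt{h\log n}/s=o(\tau)\qquad(s\in\mathcal S).$$

The function $\phi_s$ is both decreasing and convex. Adding it to either of the first two coefficients, with slope $-(h/s)1\{t_m<s\}$, preserves feasibility. In the resulting first-order inequality, after normalization, the slope terms are $O(\tau h\sqrt{\log n}/s^2)=o(\tau)$. Hence $\mathsf A_s(\Sigma u^a)_j\ge-o(\tau)$ for $j=1,2$.

Write $x=\hat\beta_1$, $y=\hat\beta_2$ and $v=2y-x-\lambda^\top\tilde\beta$. Then $R_3^a=\hat\beta_3+v+e_3$. Complementary slackness gives $\min(\hat\beta_3,R^a_3)=0$, so $R^a_3=(v+e_3)_+$ and $|\lambda^\top u^a-v_+|\le2|e|$. With (E.1), we obtain for $s\in\mathcal S$
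$$\mathsf A_s(5x-2y)\ge\mathsf A_sv_+-C\epsilon\tau,\qquad\mathsf A_s(y-2x)\ge-2\mathsf A_sv_+-C\epsilon\tau.\tag{E.2}$$

*Step 3: choice of a scale.* Suppose that $\max|\hat\beta-\beta|\le n^\kappa\tau$. Interpolate $x$ and $y$ linearly. Let $\Phi(t)$ be the sum of the total variations of $\operatorname{arsinh}(x/\tau)$ and $\operatorname{arsinh}(y/\tau)$ on $[t,1]$. Each function has at most two monotone pieces, so $\Phi\le9\kappa\log n$.

Choose $i\ge0$ to maximize $\Phi(\epsilon^{2i})-\epsilon i$. Then $i\le9\kappa\epsilon^{-1}\log n$. For a small enough $\kappa\in(0,1/4)$, both $s_0=\epsilon^{2i}$ and $s_1=\epsilon s_0$ lie in $\mathcal S$. Put $x_0=x(s_0)$, $y_0=y(s_0)$ and $N=\tau+|x_0|+|y_0|$.

By maximality, $\Phi(\epsilon^{2l}s_0)-\Phi(s_0)\le\epsilon l$ for all integers $l\ge0$. We also have $|\sinh(\alpha+\delta)-\sinh\alpha|\le(e^{|\delta|}-1)\cosh\alpha$. For $s\in\{s_0,s_1\}$ and $0<t\le s$, these give
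$$|x(t)-x_0|+|y(t)-y_0|\le2N\{e^{2\epsilon}(s/t)^\epsilon-1\}.$$
Compare the grid average with the integral of this bound; the point $t_0=0$ contributes $o(\tau)$. We get
$$\mathsf A_s\big(|x-x_0|+|y-y_0|\big)\le C\epsilon N.\tag{E.3}$$
Thus $\mathsf A_sv_+=\mathsf A_s(v_0-\lambda^\top\nu-\beta_3)_++O(\epsilon N)$, where $v_0=2y_0-x_0$.

*Step 4: contradiction.* Let $\vartheta$ denote $C\sqrt\epsilon N$, with $C$ changing from line to line. On $[2\epsilon s_1,(1-\epsilon)s_1]$,
$$\beta_3\ge c(\epsilon)n^{-3/20}>|v_0|+|\lambda^\top\nu|.$$
The rest of $[0,s_1]$ has $\mathsf A_{s_1}$-weight $O(\epsilon)$. By Cauchy–Schwarz and (E.1), $\mathsf A_{s_1}v_+\le\vartheta$. Hence (E.2) and (E.3) give
$$5x_0-2y_0\ge-\vartheta,\qquad y_0-2x_0\ge-\vartheta.\tag{E.4}$$
It follows that $x_0\ge-\vartheta$, $5x_0-2y_0\le x_0+\vartheta$ and $v_0\ge3x_0-\vartheta$. In particular, $(v_0)_-\le\vartheta$.

On $[\epsilon s_0,s_0]$ we have $\beta_3=0$. Use the inequality $2(v_0+w)_+\ge v_0+w+w_+-(v_0)_-$ with $w=-\lambda^\top\nu$. By (E.1), $\mathsf A_{s_0}v_+\ge\frac32x_0+\frac c2\tau-\vartheta$. The first inequality of (E.2), at $s_0$, now gives $x_0+c\tau\le\vartheta$.

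Together with (E.4), this bounds each of $\tau$, $|x_0|$ and $|y_0|$ by $\vartheta$. Thus $N\le C\sqrt\epsilon N$, which is impossible for small $\epsilon$. ∎

**Proof of Theorem 3.2.1.** Take $t_m=1/2+m/M^2$ for $0<m<M$, and let $M\to\infty$ with the sample fixed. Work on the event that $\hat\Psi$ is uniformly positive definite. Almost surely, $\tilde z$ is continuous at $1/2$.

The jet of the line whose level and slope at $1/2$ are $\tilde z(1/2)$ is feasible, and its objective value (2.1) is $o(M)$. Hence $\hat z_m\to\tilde z(1/2)$ along some sequence of interior indices. By (2.2), the fitted levels lie above the tangent line at $t_m$. Evaluating at $0$ and $1$ gives
$$\liminf_{M\to\infty}\max\{\hat\beta(0),\hat\beta(1)\}\ge\tilde\beta(1/2)+\frac{|\tilde z^b(1/2)|}{2h}.$$
Both coordinates of $\tilde z(1/2)$ are conditionally centered Gaussian with standard deviation of order $\tau$. For a small $c$ and large $n$, the right side therefore exceeds $2c\tau/h=2cn^{-1/5}$ with probability at least $3/4$. Choosing $M=M_n$ large enough completes the proof. ∎
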